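# When Is the Local Prediction Matrix Stable? Sample Schedules and Learning Rates for Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous learning from distributed features is usually analyzed by bounding the age of the predictions that parties exchange. In the FDML system of Hu, Niu, Yang and Zhou, however, the server stores one prediction per sample and party. A worker that is a single iteration ahead therefore reads values that are about an epoch old. We ask when this is harmful, and answer the question for least squares with $n$ samples.

Two parties in a fixed order tolerate a constant learning rate under every sample schedule. Three parties that loop over the data can diverge at a learning rate of order $1/n$. We find the exact threshold of the underlying example for all numbers of parties and samples. Reshuffling in every epoch also fails at order $1/n$, once the number of parties exceeds an absolute constant. Sampling with replacement restores convergence at a learning rate independent of $n$, for any number of parties, although the stale predictions are just as old on average. This rate is larger by a factor of order $n$ than delay-based analyses allow.

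## 1 Introduction

When several parties hold different features of the same samples, they can train a joint model by exchanging only their local predictions. In feature distributed machine learning (FDML) [1], a server keeps these predictions in an $n\times m$ *local prediction matrix*, with a row for each sample and a column for each party. All workers follow one sample schedule. A worker writes its entry in the current row, reads the row sum, and takes a gradient step. No worker may run more than $\tau$ iterations ahead of another.

Hu et al. prove an $O(1/\sqrt T)$ rate for a recursion in which every prediction comes from parameters at most $\tau$ iterations old. Their distributed implementation runs a different recursion. If worker $k$ has not yet reached the current row, its entry dates from its *previous visit to that sample*, typically $n$ iterations earlier. Keeping the workers within one iteration of each other does not change this.

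Does the learning rate have to shrink with the size of the data set? We show that the answer depends on the number of parties and on how the schedule is drawn.

- **Two parties.** With a fixed arrival order, a constant learning rate works for every schedule (Proposition 1).
- **Shuffling once.** Three parties that each fit only an intercept diverge whenever $\eta\ge 3\pi/(2n)$. We give the exact threshold for all $m$ and $n$ (Proposition 2).
- **Reshuffling.** A fresh permutation in each epoch still allows divergence at $\eta=O(1/n)$, with a constant number of parties (Proposition 3).
- **Sampling with replacement.** For every $m$ and every data set, a learning rate independent of $n$ suffices (Propositions 4 and 5).

The last statement is our main result. It needs no change to the server, the workers or the messages. Only the shared schedule is generated differently.

## 2 Related Work

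**Learning from Distributed Features.** The closest analysis of a stored prediction matrix is that of VAFL [2], whose clients draw their samples separately. It covers general smooth losses. Its bounded-delay theorem for these losses takes a learning rate inversely proportional to the largest age of an entry, which is at least of order $n$ if entries are refreshed only when visited. Gu et al. [3] also work with bounded delays. CELU-VFL [4] reuses cached values and assumes that the stale gradient is positively aligned with the true one. We know of no earlier divergence result for the FDML implementation, and of no guarantee for it at a learning rate independent of $n$.

**Delay and Memory in SGD.** For quadratics, delaying the whole gradient multiplies the deterministic part of the error by the delay [5]. Here a worker's own prediction is always fresh, which our proofs exploit. The closest phenomenon to ours concerns the stochastic average gradient method [6], which averages a table of old gradients. Its authors prove convergence with a large step under random sampling, and observe empirically that the cyclic version needs a step about $n$ times smaller. FDML instead uses a single row in each step, and each worker sees a different version of that row.

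Mitliagkas et al. [7] show that geometric staleness acts as momentum in expectation, assuming that staleness is independent of the sample selection. We use this idea. In our setting the sample selection determines the staleness, and we must control second moments. For plain SGD, recent theory favors reshuffling [8], in contrast with Proposition 3. A gap between two and three blocks is also known for ADMM [9].

**Proof Techniques.** Proposition 1 extends the single-learner potential argument of [10]. Proposition 2 follows characteristic roots across the unit circle, as in the study of scalar delay equations [11]. Proposition 3 uses a normal-families argument of the kind in [12]. Lemma 2 uses the matrix identity behind the Ostrowski–Reich theorem for Gauss–Seidel iteration [13].

## 3 Problem Formulation

There are $m\ge2$ parties. Party $j$ holds the block $\xi_i^j$ of each feature vector $\xi_i$ and the block $x^j$ of the model $x$. We take linear sub-models, the squared loss and no regularizer:

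$$F(x)=\frac1{2n}\sum_{i=1}^n\big(\langle\xi_i,x\rangle-y_i\big)^2,\qquad F_t(x)=\frac12\big(\langle\xi_{i(t)},x\rangle-y_{i(t)}\big)^2 .$$

Here $i(t)$ is the sample presented in iteration $t=0,1,\dots$. Let $x_*$ be any minimizer of $F$, and put

$$F_*=F(x_*),\qquad \Delta=F(0)-F_*,\qquad S=\frac1n\sum_{i,j}\langle\xi_i^j,x_*^j\rangle^2 .$$

Thus $S$ measures the size of the optimal local predictions. As in [1], the regret is $R=\frac1T\sum_{t<T}F_t(x_t)-F_*$. A run *diverges* if $\limsup_t(\mathbb E F(x_t))^{1/t}>1$.

Our negative results use the *intercept problem*, in which all $\xi_i^j$ and all $y_i$ equal the scalar $1$. Synchronous SGD solves it for every learning rate below $2/m$.

## 4 Asynchronous SGD with the Local Prediction Matrix

### 4.1 The Executed Recursion

We run Algorithm 1 of [1] with a constant learning rate $\eta$, starting from $x_0=0$ and a zero matrix.

**Assumption 1.**

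1. A worker's write and the read that follows it are served as one operation. All $m$ operations of one visit to a row precede those of the next visit to that row.
2. The *arrival order* $\prec_t$, in which workers are served for iteration $t$, is chosen in advance and independently of the schedule.
3. $\|\xi_i\|^2\le L$ for all $i$.

The first two conditions hold, for example, when the workers take turns. Our negative results therefore need a lag of only one iteration. We call the arrival order *fixed* if it is always $1,2,\dots,m$.

Let $\phi_{t,i}=x_{t'}$ for the last $t'<t$ with $i(t')=i$, and let $\phi_{t,i}=0$ if there is no such $t'$. With $i=i(t)$, the algorithm performs exactly

$$x_{t+1}^j=x_t^j-\eta\,\xi_i^j\Big(\sum_{k\preceq_t j}\langle\xi_i^k,x_t^k\rangle+\sum_{k\succ_t j}\langle\xi_i^k,\phi_{t,i}^k\rangle-y_i\Big).\tag{1}$$

The bound $\tau$ does not appear in (1).

### 4.2 The Sample Schedules

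*Shuffling once* repeats one permutation of the samples. *Reshuffling* draws an independent uniform permutation for each epoch. *Sampling with replacement* draws each $i(t)$ independently and uniformly. All three can be generated from a shared seed, and in all three the mean time between visits to a row is $n$.

## 5 Convergence Analysis

Assumption 1 is in force throughout. All proofs are in the Appendix.

**Proposition 1.** *Let $m=2$, let the arrival order be fixed, and suppose $\epsilon_0=\eta\max_{i,j}\|\xi_i^j\|^2<1$. For every schedule,*

$$\sum_{t<T}F_t(x_t)\le\frac{1}{(1-\epsilon_0)^2}\sum_{t<T}F_t(x_*)+\frac1{2(1-\epsilon_0)}\Big(\frac{\|x_*\|^2}{\eta}+nS\Big).$$

No such result holds for three parties.

**Proposition 2.** *Consider the intercept problem with a fixed arrival order and shuffling once. Define*

$$\eta^*(m,n)=\frac{2}{1+\cot(m\gamma)\cot(n\gamma)},\qquad \gamma=\frac{\pi}{2\,((m-1)n+m)} .$$

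*If $0<\eta<\eta^*$, then $F(x_t)\to0$ geometrically. If $\eta>\eta^*$, the run diverges.*

We have $\eta^*(2,n)=1$, so the range of learning rates in Proposition 1 is sharp. For three parties,

$$\eta^*(3,n)=\frac{2\sin\frac{3\pi}{4n+6}}{1+2\sin\frac{3\pi}{4n+6}}<\frac{3\pi}{2n}.$$

The table evaluates these formulas. Its last column uses the number of mini-batches per epoch in the Tencent experiment of [1].

| | $n=1$ | $n=10$ | $n=100$ | $n=45{,}000$ |
|---|---|---|---|---|
| $\eta^*(2,n)$ | 1 | 1 | 1 | 1 |
| $\eta^*(3,n)$ | 0.618 | 0.289 | 0.0444 | 0.000105 |

The instability does not require an exactly periodic schedule.

**Proposition 3.** *There are absolute constants $m_0$, $n_0$ and $K_0>0$ with the following property. For every $n\ge n_0$, the intercept problem with $m_0$ parties, a fixed arrival order, reshuffling and $\eta=K_0/n$ diverges.*

Multiplying the features by $a$ has the same effect on predictions as multiplying $\eta$ by $a^2$. Parties with zero features can be added freely. Hence some data set with $F_*=0$ diverges under shuffling once whenever $m\ge3$ and $\eta L\ge15/n$. The same holds under reshuffling whenever $m\ge m_0$, $n\ge n_0$ and $\eta L\ge m_0K_0/n$.

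We now state the main result.

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. Suppose that samples are drawn with replacement, the arrival order is fixed, $n\ge\max\{8,m\}$, and $\eta L\le c/(m\ln m)$. Then for every $T\ge1$,*

$$\mathbb ER\le \frac{Cm\ln(2+T/n)}{T}\Big(\frac{\|x_*\|^2}{\eta}+m^2nS\Big)+Cm\,\eta L\ln\Big(\frac1{\eta L}\Big)F_* .$$

No strong convexity, bounded domain or bounded gradient is assumed. For fixed $m$ and $F_*=0$, the largest permitted learning rate gives

$$\mathbb ER=\tilde O\Big(\frac{L\|x_*\|^2+nS}{T}\Big).$$

At a learning rate of order $1/(nL)$, the usual term $\|x_*\|^2/(\eta T)$ is instead $nL\|x_*\|^2/T$. We always have $S\le L\|x_*\|^2$. For isotropic features in dimension $d$ we have $S\le L\|x_*\|^2/d$, so the gain is of order $\min\{n,d\}$, up to the logarithm. The term $nS/T$ is necessary for this algorithm, as the last remark in the Appendix shows. When $F_*>0$, taking $\eta$ of order $1/\sqrt T$ gives a rate $\tilde O(1/\sqrt T+n/T)$.

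The learning rate remains independent of $n$ when the arrival order changes arbitrarily, at the price of a condition number. Let $\mu$ be the smallest positive eigenvalue of $\nabla^2F$, and let $\kappa=L/\mu$.

**Proposition 5.** *Suppose that samples are drawn with replacement, $n\ge8$, and $\eta L\le1/(258\,m\kappa)$. For every sequence of arrival orders,*

$$\mathbb ER\le\frac{2\kappa\Delta}{T}\Big(\frac1{\eta L}+64mn\Big)+258\,m\kappa\,\eta L\,F_* .$$

Both proofs use the same mechanism. Under sampling with replacement the stored values follow an exponential average of past iterates, and this average moves like a damped oscillator. The arrival order affects only the skew-symmetric part of the damping, which creates no energy. The fluctuations of individual rows are then small enough to be absorbed by the damping.

## 6 Conclusions

The stability of FDML on least squares is not determined by the lag between workers or by the mean age of their predictions. With three or more parties, looping over the data can force a learning rate of order $1/n$. With enough parties, so can reshuffling. Sampling with replacement removes this restriction.

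Our results concern linear sub-models, the squared loss and constant learning rates. We have not proved an analogue of Proposition 4 for the logistic loss. We have also not determined $m_0$ or optimized the dependence on $m$.

## Appendix

For a sequence $(a_t)$ we write $\hat a(z)=\sum_{t\ge0}a_tz^t$. The imaginary unit is $\mathrm i$.

### Proof of Proposition 1

Let

$$V_t=\frac1\eta\|x_t-x_*\|^2+\sum_l\langle\xi_l^2,\phi_{t,l}^2-x_*^2\rangle^2 ,$$

where superscripts on vectors denote blocks. With $i=i(t)$, put

$$a=\langle\xi_i^1,x_t^1-x_*^1\rangle,\quad b=\langle\xi_i^2,x_t^2-x_*^2\rangle,\quad b'=\langle\xi_i^2,\phi_{t,i}^2-x_*^2\rangle,\quad r=\langle\xi_i,x_*\rangle-y_i .$$

The two workers use the residuals $g_1=a+b'+r$ and $g_2=a+b+r$. Therefore

$$\begin{aligned}V_{t+1}-V_t&\le-2ag_1-2bg_2+b^2-b'^2+\epsilon_0(g_1^2+g_2^2)\\&=\epsilon_0g_1^2-(g_1-r)^2+r^2-(1-\epsilon_0)g_2^2\\&\le\frac{r^2}{1-\epsilon_0}-(1-\epsilon_0)g_2^2 ,\end{aligned}$$

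where the last step maximizes over $g_1$. Now sum over $t$, using $g_2^2=2F_t(x_t)$, $r^2=2F_t(x_*)$ and $V_0\le\|x_*\|^2/\eta+nS$. ∎

### Proof of Proposition 2

**The characteristic polynomial.** With $x_t=0$ for $t\le0$, recursion (1) reads

$$x^j_{t+1}=x^j_t-\eta\Big(\sum_{k\le j}x_t^k+\sum_{k>j}x^k_{t-n}-1\Big).$$

Subtracting the equations of consecutive workers gives $\hat x^j=u\,\hat x^{j+1}$, where

$$u=u(z)=1+\eta(z+\dots+z^n).$$

Let $r_t=\sum_jx_t^j-1$ and $\Pi(u)=1+u+\dots+u^{m-1}$. Then $\hat r=\Pi(u)\hat x^m-1/(1-z)$. The last worker's equation is $(1-z)\hat x^m=-\eta z\hat r$. Hence

$$\hat r=-1/P,\qquad P(z)=1-z+\eta z\,\Pi(u(z)).$$

Since $F(x_t)=r_t^2/2$, it suffices to show that $P$ has no zero in the closed unit disc for $\eta<\eta^*$, and has one in the open disc for $\eta>\eta^*$.

Note that $P>0$ on $[0,1]$. At a zero of $P$,

$$\eta\,\Pi(u)=1-1/z\ne0,\qquad u^m=z^n.\tag{2}$$

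The second equation follows on multiplying the first by $u-1=\eta z(1-z^n)/(1-z)$. Conversely, if a pair $(z,u)$ satisfies (2), then $u-1=(z^n-1)/\Pi(u)$. This forces $u=u(z)$, so $P(z)=0$.

**The first zero on the circle.** Suppose $P$ vanishes at $z=e^{\mathrm i\psi}$. By conjugation we may take $\psi\in(0,\pi]$. By (2), $u=e^{\mathrm i\theta}$ with $\theta\in[0,2\pi)$. We show that $\eta\ge\eta^*$, using the identity $m\gamma+(m-1)n\gamma=\pi/2$.

If $\theta=0$, then (2) gives $z=-1$ and $\eta=2/m$. This is at least $\eta^*$, because

$$\cot(m\gamma)\cot(n\gamma)=\frac{\tan((m-1)n\gamma)}{\tan(n\gamma)}\ge m-1 .$$

Otherwise $u^m=z^n=e^{\mathrm i\alpha}$ with $\alpha\in(0,2\pi)$, and (2) becomes

$$\eta\,\frac{\sin(\alpha/2)}{\sin(\theta/2)}\,e^{\mathrm i(\alpha-\theta)/2}=2\sin(\psi/2)\,e^{\mathrm i(\pi-\psi)/2}.$$

Comparing arguments and moduli gives

$$\alpha=\pi+\theta-\psi,\qquad 2/\eta=1+\cot(\psi/2)\cot(\theta/2).\tag{3}$$

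Both $m\theta$ and $n\psi$ are positive and congruent to $\alpha$ modulo $2\pi$, so both are at least $\alpha$. Thus

$$\psi\ge\pi-(m-1)\theta,\qquad (n+1)\psi\ge\pi+\theta .$$

If $\theta\le2n\gamma$, the first inequality bounds the product of cotangents in (3) by $\tan((m-1)\theta/2)/\tan(\theta/2)$. This ratio is nondecreasing on $(0,\pi/(m-1))$, so it is at most $\cot(m\gamma)\cot(n\gamma)$. If $\theta>2n\gamma$, the second inequality gives $\psi>2m\gamma$, and the same bound follows from monotonicity of the cotangent. In both cases $\eta\ge\eta^*$.

Finally, $(\psi,\theta,\alpha)=(2m\gamma,2n\gamma,2mn\gamma)$ satisfies (3) and (2) at $\eta=\eta^*$.

**The direction of crossing.** By (2), every zero satisfies $u^m(1-\eta\Pi(u))^n=1$. Logarithmic differentiation gives

$$\Big(\frac{m}{n(z-1)}-\frac{u\,\Pi'(u)}{\Pi(u)}\Big)\frac{du}{u}=\frac{d\eta}{\eta}.$$

When $|z|=|u|=1$, the bracket has real part $-\frac m{2n}-\frac{m-1}2<0$, since all zeros of $\Pi$ lie on the unit circle. By the implicit function theorem, the nearby solution $u(\eta)$ is unique, and $|u|$ strictly decreases with $\eta$. As $|z|^n=|u|^m$, every zero on the circle crosses inward as $\eta$ increases.

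The number of zeros in the open disc is therefore nondecreasing in $\eta$. It is constant on $(0,\eta^*)$ and positive beyond $\eta^*$. As $\eta\to0$, $P\to1-z$ locally uniformly, so $P$ has exactly one zero in $|z|<2$. That zero is real and close to $1$, and it exceeds $1$ because $P>0$ on $[0,1]$. The count on $(0,\eta^*)$ is thus zero. ∎

### Proof of Proposition 3

**The mean over an epoch.** Put $K=\eta n$ and assume $n>K$. Let $B$ be the $m\times m$ matrix with ones on and below the diagonal. Let $\bar x_k$ be the expected average of the iterates in epoch $k-1$, with $\bar x_0=0$. Put

$$a_k=\mathbb Ex_{kn}-\bar x_k,\qquad \sigma_k=\mathbf 1^\top\bar x_k-1 .$$

In epoch $k$, each $i(t)$ is uniform and independent of earlier epochs. Hence $\mathbb E\phi_{t,i(t)}=\bar x_k$, and $u_l=\mathbb Ex_{kn+l}-\bar x_k$ satisfies

$$u_{l+1}=(I-\eta B)u_l-\eta\sigma_k\mathbf 1\qquad(0\le l<n).$$

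Define

$$\Theta(b)=(1-b/n)^n,\qquad\Phi(b)=\frac{1-\Theta(b)}b,\qquad\Psi(b)=\frac{1-\Phi(b)}b .$$

With these functions evaluated at $KB$, solving the recursion gives

$$a_{k+1}=(\Theta-\Phi)a_k-K\sigma_k(\Phi-\Psi)\mathbf 1,\qquad \sigma_{k+1}=\sigma_k+\mathbf 1^\top\Phi a_k-K\sigma_k\mathbf 1^\top\Psi\mathbf 1 .$$

Since $a_0=0$ and $\sigma_0=-1$, we get $\hat\sigma=-1/\chi_{m,n}$, where

$$\chi_{m,n}(z)=1-z+Kz\,\mathbf 1^\top f_z(KB)\mathbf 1,\qquad f_z=\Psi+\frac{z\,\Phi\,(\Phi-\Psi)}{1-z(\Theta-\Phi)} .$$

The only eigenvalue of $KB$ is $K$, and $\Theta(K),\Phi(K)\in(0,1)$. So $\chi_{m,n}$ is analytic in the unit disc. A zero there implies $\limsup|\sigma_k|^{1/k}>1$, and then the run diverges by Jensen's inequality.

As $n\to\infty$ with $K$ fixed, $\chi_{m,n}$ converges locally uniformly to the function $\chi_m$ obtained with $\Theta(b)=e^{-b}$. We use this $\Theta$ from now on. By Hurwitz's theorem, it suffices to find $K$ and $m$ for which $\chi_m$ has a zero in the open disc.

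**Varying the number of parties.** Write $c_m(z)=\mathbf 1^\top f_z(KB)\mathbf 1$. We have $B=(I-J)^{-1}$ for the shift matrix $J$, and $\mathbf 1^\top J^l\mathbf 1=(m-l)_+$. Therefore, near $w=0$,

$$\sum_{m\ge1}c_m(z)\,w^{m-1}=\frac{f_z\big(K/(1-w)\big)}{(1-w)^2}.\tag{4}$$

At $b=\mathrm i\pi$ we have $|\Theta-\Phi|^2=1+4/\pi^2>1$ and $\Phi(\Phi-\Psi)\ne0$. Choose a nearby $b_0$ with $\operatorname{Re}b_0>0$ at which $|\Theta-\Phi|>1$ and $\Phi(\Phi-\Psi)\neq0$ still hold. Set $K=K_0=\operatorname{Re}b_0$ and $z_0=1/(\Theta-\Phi)(b_0)$, so that $|z_0|<1$. Three facts follow.

1. For $z=z_0$, the right side of (4) has a pole at $w=1-K/b_0$, inside the unit disc. Thus $\limsup_m|c_m(z_0)|^{1/m}>1$.
2. For $|z|<1/2$, it is analytic in $|w|<1$, because $|\Theta|,|\Phi|\le1$ in the right half-plane. Thus $\limsup_m|c_m(z)|^{1/m}\le1$.
3. It is analytic and bounded in a fixed neighborhood of $w=0$, uniformly over $|z|\le1$. Thus $|c_m(z)|\le C^m$ for some $C$.

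Suppose no $\chi_m$ vanishes in the disc. Then the functions $h_m=m^{-1}\ln|\chi_m|$ are harmonic, vanish at $0$, and are uniformly bounded above by fact 3. By fact 1 and Harnack's compactness theorem, a subsequence converges to a harmonic $h$ with $h(0)=0$ and $h(z_0)>0$. By fact 2, $h\le0$ near $0$. The maximum principle gives $h\equiv0$, a contradiction. ∎

### Proofs of Propositions 4 and 5

We first rewrite the recursion and prove three lemmas. Put

$$\epsilon=\eta L,\qquad K=\eta n,\qquad\beta=1-1/n .$$

We assume $n\ge8$ and $m\epsilon\le1/224$. This holds in Proposition 5, and in Proposition 4 if $c$ is small.

Write $\mathbb E_t$ for expectation given $i(0),\dots,i(t-1)$. For a process $X_t$, write $[X]=\sum_{t<T}\mathbb EX_t$. In particular $[F]=\sum_{t<T}\mathbb EF(x_t)$. Since $i(t)$ is independent of $x_t$,

$$T\,\mathbb ER=[F]-TF_* .$$

Let $H_i=\xi_i\xi_i^\top$. Let $D_i$ be its block diagonal part, and let $U_{t,i}$ retain its blocks $(j,k)$ with $k\succ_tj$. Denote their averages over $i$ by $H$, $D$ and $U_t$. Set

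$$B_t=H-U_t,\qquad N=I/K+D+H,\qquad\|a\|_M^2=a^*Ma .$$

Then $B_t+B_t^\top=D+H$ and $S=\|x_*\|_D^2$.

If $M_i$ is obtained by multiplying each block of $H_i$ by a number in $[-1,1]$, the Cauchy–Schwarz inequality gives

$$\|M_ia\|^2\le mL\|a\|_{D_i}^2,\qquad|b^*M_ia|\le m\|b\|_{D_i}\|a\|_{D_i}.\tag{5}$$

The same bounds hold for the average of the $M_i$, with $D$ in place of $D_i$.

Define the staleness of row $l$, and its mean square size, by

$$d_{t,l}=x_t-\phi_{t,l},\qquad W_t=\frac1n\sum_l\|d_{t,l}\|_{D_l}^2 .$$

With $i=i(t)$, recursion (1) is

$$x_{t+1}=x_t-\eta\big(\nabla F_t(x_t)-U_{t,i}d_{t,i}\big).$$

Let $v_0=0$ and $v_{t+1}=\beta v_t+x_{t+1}-x_t$. Define

$$q_t=x_t-x_*-v_t,\qquad c_{t,l}=d_{t,l}-v_t,\qquad e_t=\frac1n\sum_lU_{t,l}c_{t,l},$$

and the martingale differences

$$\zeta_t=\nabla F_t(x_t)-\nabla F(x_t),\qquad\nu_t=U_{t,i}d_{t,i}-\mathbb E_t\,U_{t,i}d_{t,i}.$$

They satisfy $\mathbb E_t\|\zeta_t\|^2\le2LF(x_t)$ and $\mathbb E_t\|\nu_t\|^2\le mLW_t$. Since $\mathbb E_tU_{t,i}d_{t,i}=U_tv_t+e_t$, the algorithm obeys

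$$q_{t+1}=q_t+v_t/n,\qquad v_{t+1}=\beta v_t-\eta(Hq_t+B_tv_t)+\eta\,\omega_t,\tag{6}$$

with input $\omega_t=e_t+\nu_t-\zeta_t$ and initial state $(q_0,v_0)=(-x_*,0)$.

The first lemma shows that the single vector $v_t$ controls the staleness of all rows.

**Lemma 1.** $[\|e\|^2]\le\frac{mL}{n}[W]$ *and* $[W]\le4[\|v\|_N^2]$.

**Proof.** We have $d_{t+1,l}=\mathbb 1\{l\ne i\}\,d_{t,l}+x_{t+1}-x_t$. Hence

$$c_{t+1,l}=\beta c_{t,l}+\big(\tfrac1n-\mathbb 1\{l=i\}\big)d_{t,l},\qquad c_{0,l}=0.\tag{7}$$

The random coefficient has mean zero and variance $\beta/n$. So $Z_t=\frac1n\sum_l\|c_{t,l}\|_{D_l}^2$ satisfies $\mathbb E_tZ_{t+1}=\beta^2Z_t+\beta W_t/n$. As $1-\beta^2=(1+\beta)/n$, summation gives $[Z]\le\frac12[W]$.

Next let $e_t^{jk}=\frac1n\sum_l\xi_l^j\langle\xi_l^k,c_{t,l}^k\rangle$ and $Y_t=\sum_{j,k}\|e_t^{jk}\|^2$. By (7), $e_{t+1}^{jk}-\beta e_t^{jk}$ equals $-\frac1n\xi_i^j\langle\xi_i^k,d_{t,i}^k\rangle$ minus its conditional mean. Thus

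$$\mathbb E_tY_{t+1}\le\beta^2Y_t+\frac{L}{n^2}W_t,\qquad\text{so}\qquad[Y]\le\frac Ln[W].$$

Block $j$ of $e_t$ is $\sum_{k\succ_tj}e_t^{jk}$. Hence $\|e_t\|^2\le mY_t$, which proves the first claim.

For the second claim,

$$W_t=Z_t+\|v_t\|_D^2+2\sum_j\langle v_t^j,e_t^{jj}\rangle\le Z_t+\|v_t\|_N^2+KY_t .$$

Therefore $[W]\le(\frac12+\epsilon)[W]+[\|v\|_N^2]$, and $\epsilon\le\frac14$. □

**Lemma 2.** *For any solution of (6), with any input and initial state, define*

$$\mathcal E_t=\frac{\|v_t\|^2}{\eta}-\frac{\|v_t\|_H^2}{n}+n\|q_{t+1}\|_H^2,\qquad p_t=\beta v_t-\eta\Big(B_t-\frac Hn\Big)v_t .$$

*Then $\mathcal E_t\ge0$, $\|p_t\|\le\|v_t\|$, and*

$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac12\|v_t\|_N^2+2\langle p_t,\omega_t\rangle+\eta\|\omega_t\|^2 .$$

**Proof.** Nonnegativity follows from $\eta\|H\|\le1$. By (6), $v_{t+1}+\eta Hq_{t+1}=p_t+\eta\omega_t$. Expanding $q_{t+2}=q_{t+1}+v_{t+1}/n$ gives

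$$\mathcal E_{t+1}=\frac{\|v_{t+1}\|^2}\eta+2\langle Hq_{t+1},v_{t+1}\rangle+n\|q_{t+1}\|_H^2\le\frac{\|p_t+\eta\omega_t\|^2}{\eta}+n\|q_{t+1}\|_H^2 .$$

Using $B_t+B_t^\top=D+H$, and (5) for $B_t-H/n$, we have

$$\frac{\|p_t\|^2-\|v_t\|^2}{\eta}+\frac{\|v_t\|_H^2}n\le-\frac{\|v_t\|^2}K-(\beta-m\epsilon)\|v_t\|_D^2-\Big(\beta\big(1-\tfrac2n\big)-\tfrac1n\Big)\|v_t\|_H^2 .$$

For $n\ge8$, the right side is at most $-\frac12\|v_t\|_N^2$. Both remaining claims follow. □

Apply Lemma 2 to the algorithm. Here $\mathcal E_0=2n\Delta$, $\mathbb E_t\omega_t=e_t$, and

$$2\langle p_t,e_t\rangle\le\tfrac14\|v_t\|_N^2+4K\|e_t\|^2,\qquad\mathbb E_t\|\omega_t\|^2\le\|e_t\|^2+2mLW_t+4LF(x_t).$$

Summing, and using $\eta\le K$ and the first part of Lemma 1, gives

$$\tfrac14[\|v\|_N^2]\le2n\Delta+7m\epsilon[W]+4\epsilon[F].$$

The second part of Lemma 1 and $112\,m\epsilon\le\frac12$ now yield

$$[W]\le64\,n\Delta+128\,\epsilon[F].\tag{8}$$

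**Proof of Proposition 5.** The function $F$ is $L$-smooth and satisfies $\|\nabla F\|^2\ge2\mu(F-F_*)$. By (5), the update direction has squared bias at most $mLW_t$ and second moment at most $4LF(x_t)+2mLW_t$. Hence

$$\mathbb E_tF(x_{t+1})\le F(x_t)-\eta\mu\big(F(x_t)-F_*\big)+m\epsilon W_t+2\epsilon^2F(x_t).$$

Sum over $t$, divide by $\eta\mu=\epsilon/\kappa$, and insert (8). This gives

$$T\,\mathbb ER\le\frac{\kappa\Delta}\epsilon+64\,m\kappa n\Delta+129\,m\kappa\epsilon\,(T\,\mathbb ER+TF_*).$$

Since $129\,m\kappa\epsilon\le\frac12$, rearranging proves the claim. ∎

To remove the condition number, assume from now on that the arrival order is fixed, so that $B_t=B$, and that $n\ge m$. A solution of (6) with zero input is called *free*. The letter $C$ denotes absolute constants. Put

$$\Lambda_0=\frac{3\|x_*\|^2}\eta+m^2nS,\qquad\delta=m\epsilon\ln\frac1\epsilon .$$

**Lemma 3.**

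*(a) The free solution from $(-x_*,0)$ satisfies $\sum_{t<T}\|q_t+v_t\|_H^2\le Cm\Lambda_0\ln(2+T/n)$.*

*(b) For every $i$, the free solution from $(0,\eta\xi_i)$ satisfies $\sum_{t\ge0}\|q_t+v_t\|_H^2\le C\delta$.*

**Proof.** Let $\Lambda=\Lambda_0$ in case (a) and $\Lambda=\epsilon$ in case (b). In both cases $\mathcal E_0\le\Lambda$ and $n\|q_0\|_H^2\le\Lambda$. Lemma 2 gives $\sum_t\|v_t\|_N^2\le2\Lambda$, so it remains to bound the $q_t$.

For $0<|z|<1$, put

$$Q=z\hat q,\qquad V=z\hat v,\qquad s=n(1/z-1),\qquad M=\frac{1+s}KI+B .$$

The series converge because $v_t$ is bounded and $q_t$ grows at most linearly. System (6) becomes

$$sQ=V+nq_0,\qquad MV+HQ=v_0/\eta.\tag{9}$$

We apply Parseval's identity on a circle $z=re^{\mathrm i\theta}$, $|\theta|\le\pi$. On it, $|s|\ge n\max\{1-r,\,2|\theta|/\pi\}$. Consequently, for nonincreasing $\varphi\ge0$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(|s|)\,d\theta\le\frac1{2n}\int_0^\infty\varphi(a)\,da.\tag{10}$$

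*The region $|s|>1/2$.* By (9), $\|Q\|_H^2\le8\|V\|_H^2+2n\Lambda\min\{4,|s|^{-2}\}$. By Parseval's identity for $V$ and (10), this region contributes at most $20\Lambda$ to the mean of $\|Q\|_H^2$.

*The region $|s|\le1/2$.* Multiply the second equation in (9) by $(sQ)^*$ to get

$$V^*MV+\bar s\,\|Q\|_H^2=(sQ)^*v_0/\eta-n\,q_0^\top MV.\tag{11}$$

Let $\rho$ be the modulus of the right side, and let $X=|s|\,\|Q\|_H^2$. We have

$$\operatorname{Re}V^*MV\ge\tfrac12\|V\|_N^2,\qquad|V^*MV|\le m\|V\|_N^2,\qquad\operatorname{Re}s\ge-\frac{|s|^2}{2n}\ge-\frac{|s|}{4m}.$$

The second bound uses (5), and the third uses $|1+s/n|>1$ and $n\ge m$. Taking moduli and real parts in (11) gives

$$X\le m\|V\|_N^2+\rho,\qquad\tfrac12\|V\|_N^2\le\rho+\frac X{4m}.$$

Hence $\|V\|_N^2\le5\rho$ and $X\le6m\rho$.

In case (a), (5) gives

$$\rho\le n\Big(\frac3{2K}\|x_*\|\|V\|+m\sqrt S\,\|V\|_D\Big).$$

In case (b), $\rho=|V^*\xi_i|\le\sqrt L\|V\|$. In both cases $\rho^2\le n\Lambda\|V\|_N^2$. Thus $\rho\le5n\Lambda$, and

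$$\|Q\|_H^2\le\frac{30\,mn\Lambda}{|s|}.\tag{12}$$

For (a), take $r=1-1/(2T)$. Then $|s|\ge n/(2T)$, and $r^{2t+2}\ge1/4$ for $t<T$. By (10) and (12), the region contributes at most $15m\Lambda(1+\max\{0,\ln(T/n)\})$. This proves (a).

For (b), we also have $\xi_i\xi_i^\top\preceq nH$. Therefore $\rho=|s||Q^*\xi_i|\le|s|\sqrt n\,\|Q\|_H$, and $X\le6m\rho$ gives $\|Q\|_H^2\le36m^2n$. Use this bound for $|s|\le\epsilon/m$ and (12) for larger $|s|$. By (10), the region contributes at most

$$18m\epsilon+15m\epsilon\ln\frac{m}{2\epsilon}\le C\delta ,$$

because $m\le1/\epsilon$. Letting $r\to1$ proves (b). □

**Proof of Proposition 4.** By linearity of (6),

$$x_t-x_*=q_t+v_t=w_t^{(0)}+w_t^{(1)}+w_t^{(2)}.$$

The three terms are the responses to the initial state, to the input $-\zeta$, and to the input $\nu+e$.

The first term is bounded by Lemma 3(a).

For the second term, let $G_kg$ be the value of $q_k+v_k$ for the free solution from $(0,\eta g)$. Then $w_t^{(1)}=-\sum_{l<t}G_{t-1-l}\zeta_l$. Martingale differences are orthogonal. Also, $\zeta_l$ is the centered version of $\nabla F_l(x_l)$, which is $\xi_{i(l)}$ times a scalar with square $2F_l(x_l)$. Lemma 3(b) therefore gives

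$$[\|w^{(1)}\|_H^2]\le\sum_{l<T}\mathbb E\Big(2F_l(x_l)\sum_{k\ge0}\|G_k\xi_{i(l)}\|_H^2\Big)\le C\delta[F].$$

For the third term, the fixed order and (7) give $e_{t+1}=\beta e_t-\nu_t/n$. As formal power series,

$$\hat\nu+\hat e=\frac{1-z}{1-\beta z}\,\hat\nu .$$

Let $(q',v')$ solve (6) from the zero state with input $\nu$ alone. The first equation of (6) gives

$$\hat v'=\frac{1-z}{1-\beta z}\,(\hat q'+\hat v').$$

System (6) is now time-invariant, so it commutes with this scalar filter. Hence $w_t^{(2)}=v'_t$. Lemma 2, applied with the martingale input $\nu$, gives

$$[\|w^{(2)}\|_H^2]\le[\|v'\|_N^2]\le2\eta[\|\nu\|^2]\le2m\epsilon[W].$$

Combine the three bounds with (8) and $n\Delta\le\Lambda_0$. We obtain

$$T\,\mathbb ER=\tfrac12[\|x-x_*\|_H^2]\le Cm\Lambda_0\ln(2+T/n)+C\delta\,(T\,\mathbb ER+TF_*).$$

If $\epsilon\le c/(m\ln m)$ with $c$ small enough, then $C\delta\le\frac12$ for all $m\ge2$. Rearranging completes the proof. ∎

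**Remark (the term $nS/T$ is necessary).** Let $m=2$, let $n\ge8$ be even, and let $T\ge2n$. Choose $a$ with $h:=1-\cos2a=n/(8T)$. Give half the samples the features $(\cos a+\sin a,\ \cos a-\sin a)$, and give the other half the same features swapped. Label them exactly by $x_*=(1,-1)/\sqrt2$. Then $L=2$, $D=I$, $S=1$, $H\succeq hI$ and $\|x_*\|_H^2=h$.

By (7), $\mathbb Ee_t=0$, so $(\mathbb Eq_t,\mathbb Ev_t)$ is a free solution. Lemma 2 gives $\sum_t\|\mathbb Ev_t\|^2\le2nh$. Hence $\|\mathbb Eq_t\|\ge1-\sqrt{2nhT}/n=\frac12$ for $t<T$. By Jensen's inequality,

$$\mathbb ER\ge\frac h{2T}\sum_{t<T}\Big(\tfrac12\|\mathbb Eq_t\|^2-\|\mathbb Ev_t\|^2\Big)\ge\frac h{2T}\Big(\frac T8-2nh\Big)\ge\frac{nS}{256\,T}$$

at every learning rate permitted by Proposition 4.
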